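# String stability limits for linear approximations of a delay-based spacing policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay-based spacing policy lets all vehicles of a platoon share one velocity profile in space, but it has infinite order and infinite bandwidth. This paper studies the cost of removing either idealization. The vehicles obey a common linear time-invariant predecessor-following policy whose order, or whose bandwidth in units of the inverse time gap, is at most $K$. Suppose that $N$ followers reproduce all sinusoidal profiles in a fixed band, up to a fixed fraction of their amplitude. It is shown that the peak gain from the velocity of the leader to that of some follower is then at least $\frac1\pi\ln(\ln N/\ln K)-C$. For large $K$ and $K\le N\le\exp(K^{1/5})$, an explicit policy attains this bound with $1/\pi$ replaced by $4/\pi^2$. A bounded peak gain therefore permits only polynomially many vehicles in $K$, whereas a bounded $\mathcal L_2$ gain permits superexponentially many in the order. The optimal exponent tends to two as the permitted peak gain tends to one. A polynomial limit is also proven for non-identical band-limited policies, when the gain between any two vehicles is bounded.

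## I. Introduction

Trucks that drive as a platoon over hilly terrain should change speed at the same places on the road. Besselink and Johansson [1] showed that this requirement singles out the delay-based spacing policy, in which a vehicle repeats the trajectory of its predecessor after a fixed time gap. They also designed controllers for this policy and measured string stability by peak norms. Related delayed policies have since been tested experimentally [2].

An exact delay stores a whole segment of a trajectory and passes all frequencies. The classical constant headway policy has one state and limited bandwidth, but it smears the velocity profile along the platoon. It is natural to ask how much of the result of [1] survives between these extremes.

The answer depends on the notion of string stability. Bounds in the $\mathcal L_2$ norm amount to a condition on the magnitude of a transfer function, while peak bounds involve the impulse responses of its powers [3]–[5]. Well-known limitations for platoons concern the amplification of spacing errors under restricted information or headway [6]–[8]. They do not address the accuracy with which a string stable platoon can reproduce a spatial profile.

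The closest earlier results come from two other areas. In numerical analysis, rational approximations of the exponential that preserve positivity are at most first-order accurate [9], and the growth of the powers of a *fixed* scheme in the maximum norm is well understood [10], [11]. In applied probability, delays are approximated by nonnegative impulse responses of order $K$. The least variance for unit mean is $1/K$ among phase-type distributions [12], and Battagliola and Peralta recently obtained $O(K^{-2}\ln^3K)$ [13] and $O(K^{-2})$ [14] with more general ones. Nonnegativity corresponds to a peak gain of exactly one. String stability permits any finite gain, and these works give no limit that holds for all approximations of a given order in that case.

This paper makes four contributions, all for linear time-invariant policies that use only the predecessor.

- First, a lower bound on the peak gain is proven for every common policy of limited order or bandwidth that reproduces a band of sinusoidal profiles. No order of accuracy is assumed, and only the vehicles actually in the platoon are involved.
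- Second, the admissible length is shown to be nearly quadratic at best when the gain is close to one.
- Third, the polynomial limit is extended to non-identical band-limited policies with bounded gains between all pairs of vehicles.
- Fourth, for large $K$ and $K\le N\le\exp(K^{1/5})$, a policy is constructed that meets the lower bound up to a factor $4/\pi$ and an additive constant.

The main idea is that averages of the powers of the policy form a family of low-pass filters. If the platoon is very long, one of these filters has a sharp edge, and this forces a large peak gain. The last step adapts the classical conjugate-function argument of Zygmund and of Stein and Weiss [15], [16]. The principle that a function of small Wiener norm cannot skip intermediate values also appears in [17].

Section II defines the policies and the tracking objective. Section III contains the lower bounds and Section IV the construction. Examples follow in Section V, and Section VI concludes.

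*Notation.* For a finite measure $\nu$ on $\mathbb R$, let $\hat\nu(\omega)=\int e^{-j\omega t}\nu(\mathrm dt)$. Both $\|\nu\|$ and $\|\hat\nu\|$ denote its total variation. This norm is submultiplicative, bounds $|\hat\nu|$, and is unchanged by dilation of $\omega$ or multiplication by $e^{j\omega\tau}$. Constants $C,c>0$ may change between occurrences. They depend only on the parameters $a$, $\varepsilon$ and $\omega_0\Delta t$ introduced below.

## II. Spacing policies and motivation

Let $s_i$ and $v_i=\dot s_i$ be the position and velocity of vehicle $i$, where the leader has index $0$. As in [1, Section II], policies are compared under the assumption that they are followed exactly. A *policy* is a relation

$$s_i(t)=\int_{[0,\infty)}s_{i-1}(t-\tau)\,\mu(\mathrm d\tau)-d, \tag{1}$$

where $\mu$ is a real signed measure of mass one with $\int(1+\tau)\,|\mu|(\mathrm d\tau)<\infty$. Its transfer function is $G(p)=\int e^{-p\tau}\mu(\mathrm d\tau)$. At the nominal velocity $\bar v>0$, the time gap is required to have a prescribed value $\Delta t>0$:

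$$\int\tau\,\mu(\mathrm d\tau)+d/\bar v=\Delta t .$$

The constant spacing, constant headway and delay-based policies have $G=1$, $G=1/(1+hp)$ and $G=e^{-p\Delta t}$, respectively. A policy is compared with the delay through

$$\phi(\omega):=G(j\omega)e^{j\omega\Delta t}.$$

**Definition 1.** Let $K\ge2$ be an integer. A policy has *order at most $K$* if $G$ is a proper rational function with at most $K$ poles, counted with multiplicity and all in the open left half-plane. It has *bandwidth at most $K$* if $|G(j\omega)|\le\frac12$ for $|\omega|\ge K/\Delta t$.

The second class allows exact delays and unlimited memory.

Fix $0<a<1$, $0<\varepsilon<1$ and $\omega_0>0$. Rolling terrain is represented by the leader trajectories

$$s_0(t)=\bar v\Big(t+\frac a\omega\sin\omega t\Big),\qquad 0<\omega\le\omega_0. \tag{2}$$

Each of them defines a smooth, positive, periodic profile $v_{\rm ref}(s)$ in space. If $v_i>0$, the velocity of vehicle $i$ is also a function of position, and its mismatch is

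$$E_i:=\sup_s|v_i(s)-v_{\rm ref}(s)|.$$

**Definition 2.** A policy *tracks over $N$ vehicles* if $v_i>0$ and $E_i\le\varepsilon a\bar v$ for all $1\le i\le N$ and all trajectories (2).

Although the change from time to space is nonlinear, this objective has a simple description in the frequency domain.

**Proposition 1.** *Consider (1) and (2). If $v_i>0$, then $E_i\ge a\bar v\,|\phi(\omega)^i-1|$. If $|\phi(\omega)|\le1$, then $v_i>0$ and*

$$E_i\le\frac{a\bar v}{1-a}\,|\phi(\omega)^i-1|.$$

*Proof.* With $\theta=\omega(t-i\Delta t)$, induction on $i$ gives

$$s_i=\frac{\bar v}{\omega}\big(\theta+a\operatorname{Im}(\phi^ie^{j\theta})\big),\qquad v_i=\bar v\big(1+a\operatorname{Re}(\phi^ie^{j\theta})\big).$$

Compare vehicles $i$ and $0$ at the same value of $\theta$. When $(\phi^i-1)e^{j\theta}$ is real, their positions agree and their velocities differ by $a\bar v|\phi^i-1|$. This proves the first claim.

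For any $\theta$, the velocities differ by at most $a\bar v|\phi^i-1|$, and the positions by at most $1/\omega$ times this amount. The second claim follows because $|\mathrm dv_{\rm ref}/\mathrm ds|=|\dot v_0|/v_0\le a\omega/(1-a)$. ∎

## III. String stability analysis with limited order or bandwidth

Differentiating (1) shows that $v_i-\bar v$ is the convolution of $v_0-\bar v$ with $\mu^{*i}$. The induced $\mathcal L_\infty$ gain from the leader to vehicle $i$ is therefore $\|\mu^{*i}\|=\|\phi^i\|$.

**Definition 3.** The *peak gain* over $N$ vehicles is $M_N:=\max_{0\le i\le N}\|\phi^i\|$. The policy is *string stable* if $M_\infty:=\sup_NM_N$ is finite.

This is $\mathcal L_\infty$ string stability for perturbations of the leader, in the spirit of [5]. The three policies named above have $M_\infty=1$. The following theorem is the main result.

**Theorem 2.** *Consider a policy (1) that has order at most $K$ or bandwidth at most $K$, and that tracks over $N\ge2$ vehicles. Let $\omega_*=\min\{1,\omega_0\Delta t\}$. Then*

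$$N\le20\Big(\frac{\varepsilon}{1-\varepsilon}+\ln M_N\Big)\Big(\frac{1200K}{\omega_*}\Big)^{2\cosh(\pi M_N)}. \tag{3}$$

*In particular,*

$$M_N\ge\frac1\pi\ln\frac{\ln N}{\ln K}-C. \tag{4}$$

*Proof.* See Appendix B. ∎

*Remark 1.* For a fixed bound $M$ on the peak gain, (3) forces both the order and the bandwidth to grow at least as a power of $N$. Requiring more profiles to be tracked can only make the task harder. The theorem thus applies to every class of roads that contains those generated by (2).

The exponent in (3) is conservative for gains near one. In that range it can be replaced as follows.

**Theorem 3.** *Under the conditions of Theorem 2, if $M_N\le2$, then*

$$N\le C\,K^{\,2+C\sqrt{M_N-1}}.$$

*Proof.* See Appendix C. ∎

One might hope to escape these limits by tuning every vehicle separately. Let vehicle $i$ use a policy $(\mu_i,d_i)$ with time gap $\Delta t$. Definition 2 and the first claim of Proposition 1 carry over, with $\phi_1\cdots\phi_i$ in place of $\phi^i$. Since any vehicle can be perturbed, the gain is now bounded between all pairs of vehicles.

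**Theorem 4.** *Let $N$ possibly different policies each have bandwidth at most $K$, and let the resulting platoon track over $N$ vehicles. If $\|\mu_{k+1}*\cdots*\mu_i\|\le M$ for all $0\le k<i\le N$, then*

$$\ln N\le e^{CM^4}\ln K.$$

*Proof.* See Appendix D. ∎

*Remark 2.* The dependence on $M$ in Theorem 4 is not claimed to be sharp. Non-identical policies of limited order but unlimited bandwidth are not covered.

## IV. Policy design for string stability

### A. Design

The design combines a zero-phase low-pass filter with an all-pass approximation of the delay. Time is scaled so that $\Delta t=1$. Given $K$ and $N$, set

$$n=\lfloor K/2\rfloor,\qquad b=\sqrt K,\qquad q=\Big\lceil\frac{2\ln N}{\ln K}\Big\rceil+1 .$$

Let $A_n$ be the $[n/n]$ Padé approximant of $e^{-p}$, and define

$$H(p)=\frac1{1+(-p^2/b^2)^q},\qquad W(p)=\Big(\frac p{p+b}\Big)^{7q}.$$

The filter $H$ has $q$ simple poles $p_1,\dots,p_q$ in the right half-plane, with residues $-p_k/(2q)$. These poles are cancelled in

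$$G(p)=H(p)A_n(p)+W(p)\sum_{k=1}^q\frac{p_k\,A_n(p_k)}{2q\,W(p_k)\,(p-p_k)}. \tag{5}$$

The correction is small, because $A_n(p_k)$ is close to $e^{-p_k}$. The factor $W$ keeps it from accumulating along the platoon at low frequencies.

### B. String stability analysis

**Theorem 5.** *There is a constant $K_0$, depending only on $a$, $\varepsilon$ and $\omega_0\Delta t$, with the following property. If $K\ge K_0$ and $K\le N\le\exp(K^{1/5})$, then (5) with $d=0$ is a policy of order at most $K$ and bandwidth at most $K$. It tracks over $N$ vehicles and is string stable, with*

$$M_\infty\le\frac4{\pi^2}\ln\frac{\ln N}{\ln K}+C. \tag{6}$$

*Proof.* See Appendix E. ∎

Let $N^*(K,M)$ be the largest number of vehicles over which a policy with $M_\infty\le M$ can track, in either class of Definition 1. For every sufficiently large $M$ and all $K$ above a threshold depending on $M$, Theorems 2 and 5 give

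$$c\,e^{\pi^2M/4}\;\le\;\frac{\ln N^*(K,M)}{\ln K}\;\le\;C\,e^{\pi M}.$$

The admissible length is thus polynomial in $K$, with an exponent that is exponential in the permitted peak gain.

*Remark 3.* The design is not tied to sinusoids. Let $v_0$ be bounded, with $2q$ bounded continuous derivatives. Then $s_i(t+i\Delta t)-s_0(t)$ and $v_i(t+i\Delta t)-v_0(t)$ are bounded by $iK^{-q}$ times a constant depending only on $q$, $\Delta t$ and $v_0$. This is shown at the end of Appendix E.

## V. Evaluation

Three families of policies are now evaluated analytically, all with $d=0$.

The constant headway policy with $h=\Delta t$ has $|\phi|^2=1/(1+\omega^2\Delta t^2)$. By Proposition 1, tracking requires $|\phi(\omega_0)|^N\ge1-\varepsilon$. The example in [1] has $\Delta t=1$ s, a nominal velocity of $20$ m/s and a wavelength of $200$ m, which correspond to $\omega_0=\pi/5$ rad/s. Even for $\varepsilon=\frac12$, this policy tracks over at most four vehicles.

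Next, let $\mu$ be a probability measure with mean $\Delta t$ and variance $\sigma^2$. Then $M_\infty=1$ and $|\phi^i-1|\le i\omega^2\sigma^2/2$. The policy therefore tracks whenever $N\omega_0^2\sigma^2\le2\varepsilon(1-a)$. Two choices are of interest.

- The delayed lag $G=e^{-p(\Delta t-\tau)}/(1+\tau p)$ with $\tau=\sqrt3\,\Delta t/K$ has bandwidth at most $K$ and $\sigma=\tau$. It tracks over $\lfloor cK^2\rfloor$ vehicles.
- By [13, Theorem 6], there are densities of order at most $K$ with $\sigma^2=O(\Delta t^2K^{-2}\ln^3K)$. They track over $K^{2-o(1)}$ vehicles.

Together with Theorem 3, this shows that in both classes the optimal exponent tends to two as $M\downarrow1$.

Finally, the Padé policy $G(p)=A_K(p\Delta t)$ is all-pass, so its $\mathcal L_2$ gain is one at every length. By (13) below and Proposition 1, it tracks over $\lfloor c\,(K/\omega_0\Delta t)^{2K}\rfloor$ vehicles. Order $O(\ln N/\ln\ln N)$ is therefore enough when string stability is measured in $\mathcal L_2$. When it is measured by a fixed peak gain, Theorem 2 requires a power of $N$.

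## VI. Conclusions

For common linear time-invariant predecessor-following policies of limited order or bandwidth, tracking of a spatial velocity profile conflicts with peak string stability. For large $K$ and $K\le N\le\exp(K^{1/5})$, the least peak gain lies between $1/\pi$ and $4/\pi^2$ times $\ln(\ln N/\ln K)$, up to additive constants. This quantifies how far the exact delay in [1] can be relaxed within these classes.

The exact leading constant remains open. The other constants were not optimized, so the results describe scaling rather than short platoons. Nonlinear policies, time-varying policies such as sampled buffers, and policies that use information from the leader lie outside the analysis.

## Appendix

Throughout, time is scaled so that $\Delta t=1$.

### A. Two lemmas

For $r>0$, put

$$\rho_r(\omega)=\frac{r}{\pi(r^2+\omega^2)},\qquad\langle f\rangle_r=\int f\rho_r\,\mathrm d\omega.$$

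The density $\rho_r$ gives mass $\frac2\pi\arctan3>\frac34$ to $[-3r,3r]$. For $0<r_0<r_1$, let $\bar\rho=\sup_{r_0\le r\le r_1}\rho_r$. This function equals $\rho_{r_0}$ for $|\omega|\le r_0$, equals $\rho_{r_1}$ for $|\omega|\ge r_1$, and equals $1/(2\pi|\omega|)$ in between. Hence

$$\int\bar\rho\,\mathrm d\omega=1+\frac1\pi\ln\frac{r_1}{r_0}. \tag{7}$$

Let $\Lambda(y)=\cos\pi y$ for $|y|\le\frac12$, and $\Lambda(y)=0$ otherwise.

**Lemma 6.** *Let $\nu$ be a finite real measure and $f=\operatorname{Re}\hat\nu$. If $\langle f\rangle_{r_1}\le y_0\le\langle f\rangle_{r_0}$, then for every $\ell>0$,*

$$\int\bar\rho\;\Lambda\Big(\frac{f-y_0}{\ell}\Big)\mathrm d\omega\ge\frac1{\cosh(\pi\|\nu\|/\ell)}.$$

*Proof.* By continuity, $\langle f\rangle_r=y_0$ for some $r\in[r_0,r_1]$. The function

$$F(\zeta)=\int e^{j\zeta|t|}\nu(\mathrm dt)$$

is analytic in the upper half-plane, continuous on its closure, and bounded by $\|\nu\|$. On the real axis, $\operatorname{Re}F=f$. Moreover, $F(jr)=\int e^{-r|t|}\nu(\mathrm dt)=\langle f\rangle_r=y_0$.

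Define $U(\zeta)=\Lambda(\operatorname{Re}\zeta)\cosh(\pi\operatorname{Im}\zeta)$. In the strip $|\operatorname{Re}\zeta|<\frac12$, it equals the positive harmonic function $\operatorname{Re}\cos\pi\zeta$. It is continuous and vanishes outside the strip, so it is subharmonic on $\mathbb C$.

Thus $U((F-y_0)/\ell)$ is bounded and subharmonic in the upper half-plane. Its value at $jr$ is one and is at most its Poisson integral:

$$1\le\cosh(\pi\|\nu\|/\ell)\,\big\langle\Lambda((f-y_0)/\ell)\big\rangle_r.$$

The claim follows from $\rho_r\le\bar\rho$. ∎

Now assume the conditions of Theorem 2 and take any $M\ge M_N$. For $\lambda>0$, define

$$\gamma=M^{-1/N},\qquad z=1-\gamma\phi,\qquad R_\lambda=\frac\lambda{\lambda+z},\qquad f_\lambda=\operatorname{Re}R_\lambda.$$

**Lemma 7.** *The following statements hold.*

*(i) $R_\lambda$ is the transform of a real measure, and $\|R_\lambda\|\le M$. Moreover, $\operatorname{Re}z\ge0$, $0\le f_\lambda\le1$, $f_\lambda\le\lambda/|z|$ and $1-f_\lambda\le|z|/\lambda$.*

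*(ii) For $|\omega|\le\omega_*$, one has $|z|\le z_0:=\big(\frac\varepsilon{1-\varepsilon}+\ln M\big)/N$.*

*(iii) For $\lambda\le\frac15$, one has $\langle f_\lambda\rangle_{16K}\le0.45$.*

*Proof.* (i) For $k\ge0$ and $l=\lfloor k/N\rfloor$, submultiplicativity gives $\|\phi^k\|\le M^{l+1}$. Hence $\|(\gamma\phi)^k\|\le M$ for all $k$, which implies $|\gamma\phi|\le1$ and $\operatorname{Re}z\ge0$. The expansion

$$R_\lambda=\sum_{k\ge0}\frac{\lambda}{(1+\lambda)^{k+1}}(\gamma\phi)^k \tag{8}$$

is a convex combination, so $\|R_\lambda\|\le M$. The remaining bounds follow from $\operatorname{Re}z\ge0$ and $|\lambda+z|\ge\max\{\lambda,|z|\}$.

(ii) By Proposition 1 and conjugate symmetry, $|\phi^i-1|\le\varepsilon$ for $i\le N$ and $|\omega|\le\omega_0$. Therefore

$$(1-\varepsilon)N\,|1-\phi|\le\Big|(1-\phi)\sum_{i=0}^{N-1}\phi^i\Big|=|1-\phi^N|\le\varepsilon.$$

It remains to add $1-\gamma\le(\ln M)/N$.

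(iii) Suppose first that the bandwidth is at most $K$. For $|\omega|\ge K$, one has $|z|\ge\frac12$ and hence $f_\lambda\le0.4$. The interval $[-K,K]$ has mass at most $1/(8\pi)<0.04$ under $\rho_{16K}$, which proves the claim.

Suppose next that the order is at most $K$. The real and imaginary parts of $g(\omega)=\gamma G(j\omega)$ are real rational functions of degree at most $2K$, with values in $[-1,1]$. Each is constant or takes every value at most $2K$ times. Thus $\int|g'|\le8K$, as in the arc-length estimate of [18]. For $k\ge1$, integration by parts gives

$$\big|\langle g^ke^{jk\omega}\rangle_r\big|\le\frac1k\int|(g^k\rho_r)'|\,\mathrm d\omega\le\frac{8K+2}{\pi r}.$$

This is less than $0.2$ for $r=16K$. By (8), $\langle f_\lambda\rangle_{16K}\le\lambda/(1+\lambda)+0.2<0.45$. ∎

### B. Proof of Theorem 2

Take $M=M_N$, $r_0=\omega_*/3$ and $r_1=16K$. If $20z_0\ge1$, then (3) is immediate. Otherwise, let $4z_0\le\lambda\le\frac15$.

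By Lemma 7, $f_\lambda\ge\frac34$ on $[-\omega_*,\omega_*]$ and $f_\lambda\ge0$ everywhere. Hence $\langle f_\lambda\rangle_{r_0}>\frac9{16}$, while $\langle f_\lambda\rangle_{r_1}\le0.45$. Lemma 6 with $y_0=\frac12$ and $\ell=1$ yields

$$\int\bar\rho\,\sin(\pi f_\lambda)\,\mathrm d\omega\ge\frac1{\cosh\pi M}. \tag{9}$$

On the other hand, a single frequency contributes for only a limited range of $\lambda$. By Lemma 7(i),

$$\sin(\pi f_\lambda)\le\pi\min\{f_\lambda,1-f_\lambda\}\le\pi\min\{\lambda/|z|,\;|z|/\lambda\},$$

where the right-hand side is zero if $z=0$. Consequently, for every $\omega$,

$$\int_0^\infty\sin(\pi f_\lambda(\omega))\,\frac{\mathrm d\lambda}\lambda\le2\pi. \tag{10}$$

Integrate (9) against $\mathrm d\lambda/\lambda$ over $[4z_0,\frac15]$ and exchange the integrals. Using (10) and (7), this gives

$$\ln\frac1{20z_0}\le2\cosh(\pi M)\Big(\pi+\ln\frac{48K}{\omega_*}\Big).$$

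Since $48e^\pi<1200$, (3) follows. Taking logarithms gives $\ln N\le Ce^{\pi M}\ln K$, which is (4). ∎

### C. Proof of Theorem 3

Write $M=1+\delta^2\ge M_N$ with $\delta>0$. It suffices to treat $\delta\le\delta_0$ for a small absolute constant $\delta_0$. Indeed, Theorem 2 covers $1+\delta_0^2\le M_N\le2$, and the case $M_N=1$ follows by letting $\delta\downarrow0$.

Put $|\zeta|_\square=\max\{|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\}$. For real $y$,

$$1-\cos2y\le4(1-\cos y),\qquad|\sin2y-2\sin y|\le2(1-\cos y).$$

Every probability measure $\nu$ therefore satisfies the classical doubling inequality

$$|1-\hat\nu(2\omega)|_\square\le4\,|1-\hat\nu(\omega)|_\square. \tag{11}$$

Suppose that $|z(\omega)|_\square\le Z$ with $Z\ge1/N$. Choose $\lambda=Z/\delta$ and set $u=1-R_\lambda$.

As $z(0)\le\delta^2/N$ and $\lambda\ge1/N$, the measure with transform $R_\lambda$ has mass at least $1-\delta^2$. Its norm is at most $1+\delta^2$. It is therefore within distance $2\delta^2$ of its normalized positive part, and (11) gives

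$$|u(2\omega)|_\square\le4|u(\omega)|_\square+10\delta^2.$$

The identity $u=z/\lambda-z^2/(\lambda(\lambda+z))$ shows that $|u(\omega)|_\square\le\delta+2\delta^2$. Hence $|u(2\omega)|_\square\le4\delta+18\delta^2$. Since $z=\lambda u+\lambda u^2/(1-u)$, it follows for small $\delta_0$ that

$$|z(2\omega)|_\square\le(4+C\delta)Z.$$

Starting from Lemma 7(ii), induction gives

$$|z(\omega)|_\square\le\frac CN(4+C\delta)^k\qquad\text{for }|\omega|\le2^k\omega_*. \tag{12}$$

By Lemma 7(iii), some $|\omega|\le48K$ has $f_{1/5}(\omega)\le0.6$. Lemma 7(i) then gives $|z(\omega)|\ge0.08$. Taking $k=\lceil\log_2(48K/\omega_*)\rceil$ in (12) proves $N\le CK^{2+C\delta}$. ∎

### D. Proof of Theorem 4

For an integer interval $I=(k,i]$, let $g_I=|\phi_{k+1}\cdots\phi_i|^2$. This is the transform of a real measure of norm at most $M^2$. Tracking implies

$$g_I\ge c_1:=\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\qquad\text{for }|\omega|\le\omega_*.$$

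Set

$$\beta=\min\Big\{\frac{c_1}2,\frac1{4M^2}\Big\},\qquad r_0=\frac{\omega_*}3,\qquad r_1=\frac{2KM^2}\beta.$$

Then $\langle g_I\rangle_{r_0}>\beta$. If $|I|\ge1/\beta$, the bandwidth condition gives

$$\langle g_I\rangle_{r_1}\le\frac\beta\pi+4^{-|I|}<\frac{3\beta}4.$$

Call $I$ *intermediate at $\omega$* if $\beta/2<g_I(\omega)<\beta$. Apply Lemma 6 with $y_0=3\beta/4$ and $\ell=\beta/2$. It shows that every $I$ with $|I|\ge1/\beta$ is intermediate on a set of $\bar\rho$-measure at least $1/\cosh(2\pi M^2/\beta)$.

Let $L=\lfloor\log_2N\rfloor$, and consider the dyadic subintervals of $(0,2^L]$. Fix $\omega$. Every intermediate dyadic interval lies in a maximal dyadic interval $J=(k_0,i_0]$ with $g_J>\beta/2$, and these maximal intervals are disjoint.

None of the factors in $g_J$ vanishes, so for $k_0\le i\le i_0$ one can define

$$S_i=\ln g_{(k_0,i]},\qquad T_i=\min_{k_0\le k\le i}S_k,$$

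with $S_{k_0}=0$. The gain bound implies $T_i\le S_i\le T_i+2\ln M$. The nonincreasing sequence $T$ therefore drops by at most $\ln(2M^2/\beta)$ over $J$. Over an intermediate interval $(k,i]\subseteq J$, it drops by

$$T_k-T_i\ge S_k-S_i-2\ln M>\ln\frac1{\beta M^2}>1.$$

Thus $J$ contains at most $\ln(2M^2/\beta)$ intermediate dyadic intervals of each length. Summing over the lengths and over $J$, the intermediate dyadic intervals have total length at most $2^{L+1}\ln(2M^2/\beta)$.

Integrate this bound against $\bar\rho$. Each dyadic level with lengths at least $1/\beta$ contributes at least $2^L/\cosh(2\pi M^2/\beta)$. By (7),

$$L-\Big\lceil\log_2\frac1\beta\Big\rceil+1\le2\ln\Big(\frac{2M^2}\beta\Big)\cosh\Big(\frac{2\pi M^2}\beta\Big)\Big(1+\frac1\pi\ln\frac{r_1}{r_0}\Big).$$

Since $M\ge1$ and $1/\beta\le CM^2$, the theorem follows. ∎

### E. Proof of Theorem 5

The constant $K_0$ is increased whenever needed. The assumptions then give $3\le q\le K^{1/5}$ and $q\le4\ln N/\ln K$.

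*Step 1: the Padé approximant.* Write $A_n(p)=Q_n(-p)/Q_n(p)$ with $Q_n(0)=1$. The following classical facts are used [19], [20]:

- $A_n(p)-e^{-p}=O(p^{2n+1})$ at the origin.
- $Q_n$ is a scaled reverse Bessel polynomial with all zeros in the open left half-plane. Its leading coefficient is $a_n=n!/(2n)!\le n^{-n}$.
- The polynomial $|Q_n(j\omega)|^2$ has nonnegative coefficients.

Let $E(\omega)=A_n(j\omega)e^{j\omega}$, which has modulus one. The derivative of its argument is a polynomial of degree $2n$ with leading coefficient $a_n^2$, divided by $|Q_n(j\omega)|^2$. It vanishes to order $2n$ at zero, so it equals $a_n^2\omega^{2n}/|Q_n(j\omega)|^2$. Therefore

$$\Big|\frac{\mathrm dE}{\mathrm d\omega}\Big|\le\min\Big\{1,\Big(\frac{|\omega|}n\Big)^{2n}\Big\},\qquad|E-1|\le\min\Big\{2,\;|\omega|\Big(\frac{|\omega|}n\Big)^{2n}\Big\}. \tag{13}$$

The maximum principle, applied to $(A_n(p)-e^{-p})/p^{2n+1}$, extends the bound $|A_n(p)-e^{-p}|\le|p|(|p|/n)^{2n}$ to $\operatorname{Re}p\ge0$.

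The poles $p_k$ satisfy $|p_k|=b$ and $\operatorname{Re}p_k\ge b\sin(\pi/2q)\ge b/q$. It follows that

$$|A_n(p_k)|\le2e^{-b/q},\qquad|W(p_k)|\ge2^{-7q}. \tag{14}$$

The function (5) is real, strictly proper and stable, with at most $n+8q\le K$ poles. It satisfies $G(p)=1-p+O(p^2)$, so it defines a policy with $d=0$.

*Step 2: comparison with the filter.* Use the variable $x=\omega/b$, and let primes denote derivatives in $x$. On the imaginary axis, $H=1/(1+x^{2q})$ and $|H'|\le2qH$. Put

$$D=\phi-H,\qquad\chi(x)=\frac{\min\{1,|x|\}^{6q}}{1+|x|}.$$

The claim is that

$$|D|+|D'|\le\frac CK\,\chi. \tag{15}$$

Split $D=D_1+D_2$, where $D_1=H(E-1)$, $D_2=e^{jbx}W\Sigma$, and $\Sigma$ is the sum in (5).

Let $X=n/(2b)$, which is of order $\sqrt K$. For $|x|\le X$, one has $(|\omega|/n)^{2n}\le4^{-n}\min\{1,|x|\}^{6q}$. Then (13) gives

$$|D_1|+|D_1'|\le\big((1+2q)n+b\big)(1+X)\,4^{-n}\chi.$$

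For $|x|\ge X$, it gives

$$|D_1|+|D_1'|\le(2+4q+b)|x|^{-2q}\le4bX^{-3}\chi.$$

Both coefficients of $\chi$ are $O(1/K)$.

For $D_2$, note that $b/|jbx-p_k|\le\min\{q,\;3q/(1+|x|)\}$. Note also that $|W|$ and $|W'|/(7q)$ are at most $\min\{1,|x|\}^{6q}$. With (14), these bounds yield

$$|D_2|+|D_2'|\le3q\,(1+b+8q)\,2^{7q}e^{-b/q}\chi.$$

Since $b/q\ge K^{3/10}$ and $q\le K^{1/5}$, this coefficient is also $O(1/K)$. This proves (15).

*Step 3: powers of the filter.* Let $m_q=\|e^{-x^{2q}}\|$. For $i\ge1$,

$$H^i=\int_0^\infty\frac{y^{i-1}e^{-y}}{(i-1)!}\,e^{-yx^{2q}}\,\mathrm dy,$$

so dilation invariance gives $\|H^i\|\le m_q$. Also $m_q\ge1$, which covers $i=0$.

To estimate $m_q$, let $Y\ge0$ be a random variable with $\Pr(Y>y)=e^{-y^{2q}}$. The inverse transform of $e^{-x^{2q}}$ is $\mathbb E[\sin tY]/(\pi t)$. One has $\mathbb EY\le1$ and

$$\mathbb E|Y-1|\le\int_0^1y^{2q}\,\mathrm dy+\int_1^\infty y^{-2q}\,\mathrm dy\le\frac Cq.$$

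The density of $Y$ is unimodal and bounded by $2q$, so integration by parts gives $|\mathbb E\sin tY|\le4q/|t|$. The inverse transform is thus bounded in modulus by

- $1/\pi$ for $|t|\le1$;
- $|\sin t|/(\pi|t|)+C/q$ for $1\le|t|\le q$;
- $Cq/t^2$ for $|t|\ge q$.

As in the usual estimate of the Lebesgue constants [15],

$$m_q\le\frac2\pi\int_1^q\frac{|\sin t|}t\,\mathrm dt+C\le\frac4{\pi^2}\ln q+C. \tag{16}$$

*Step 4: powers of the policy.* The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|F\|\le\Big(\int|F|^2+|F'|^2\,\mathrm dx\Big)^{1/2}. \tag{17}$$

Since $0\le H\le1$, the binomial theorem implies

$$H^k\min\{1,|x|\}^{6q}\le8H^k(1-H)^3\le8\binom{k+3}3^{-1}.$$

Combining this with (15), (17) and $|(H^k)'|\le2qkH^k$ yields

$$\|H^kD\|\le\frac{Cq}{K(k+1)^2}.$$

Hence $\eta:=\sum_{k\ge0}\|H^kD\|\le CK^{-4/5}$. The identity

$$\phi^i=H^i+\sum_{k=0}^{i-1}H^kD\,\phi^{\,i-1-k}$$

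shows that $M_i\le m_q+\eta M_i$ for every $i$. Thus $M_\infty\le m_q/(1-\eta)$. As $\eta m_q$ is bounded, (16) gives (6). Boundedness of all powers also implies $|\phi|\le1$.

*Step 5: bandwidth and tracking.* For $|\omega|\ge K$, (15) gives $|G(j\omega)|\le H+C/K\le\frac12$.

For $|\omega|\le\omega_0$, one has $|x|\le K^{-1/4}$, and therefore

$$|1-\phi|\le2x^{2q}\le2K^{-q/2}\le\frac{2}{N\sqrt K}.$$

It follows that $|\phi^i-1|\le2/\sqrt K\le\varepsilon(1-a)$ for all $i\le N$. By Proposition 1, the policy tracks over $N$ vehicles. ∎

To verify Remark 3, write $1-\phi=x^{2q}\Gamma$ with $\Gamma=H-x^{-2q}D$. By (15) and (17), $\|\Gamma\|\le m_q+1$ for large $K$. Hence

$$1-\phi^i=K^{-q}\omega^{2q}\,\Gamma\sum_{l=0}^{i-1}\phi^l.$$

For a compactly supported signal $y$ of class $C^{2q}$, the corresponding convolution is bounded by $iM_\infty(m_q+1)K^{-q}\sup|y^{(2q)}|$. This bound extends to $y=v_0$ and $y=s_0$ by smooth cutoffs and dominated convergence, because $\mu$ has a finite first moment.
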